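\documentclass[a4paper,11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[square,numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{exa}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathbb{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the ordering of concordance measures\\
under the dependence property PMI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Fuchs and Tschimpke showed that the measures of concordance generated by invariant copulas are, after rescaling, ordered on every positive measure inducing (PMI) copula. The inequality $3\gamma\geq 2\rho$ between Gini's gamma and Spearman's rho is a special case. Their theorem is proved here in full generality and without auxiliary lemmas, using only Fubini's theorem and the fact that the difference of two invariant copulas changes sign when a coordinate is reflected. The same observation yields a converse: the ordering holds for a copula exactly when its symmetrization is PMI.
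\end{abstract}

\noindent\textit{Keywords: }Copula; Dependence property; Invariant copula; Measures of concordance; Reflection

\section{Introduction}\label{Sec.Intro}

Qualitative assumptions on a dependence structure often force inequalities between rank correlations. Under positive quadrant dependence, for instance, Kendall's tau and Spearman's rho satisfy $3\tau\geq\rho\geq0$ (see, e.g., \cite{nelsen}). \citet{FT} found a result of this kind for a whole class of coefficients, namely the measures of concordance $\kappa_A$ that \citet{EMT} associate with invariant copulas $A$. Their main theorem \cite[Theorem 1]{FT} says that an ordering of the generating copulas passes to the rescaled values $\kappa_A(C)$ as soon as $C$ is \emph{positive measure inducing} (PMI).

The only proof of the general theorem known to us is the original one, which has three stages. Transformation rules from \cite{fuchs} first serve to replace $C$, in the integral defining $\kappa_A(C)$, by an alternating sum $E_C$ of its reflections \cite[Lemma 3]{FT}. The integral is then reduced to a quarter of the unit square \cite[Lemma 4]{FT}. Finally, a bivariate integration by parts formula (see \cite{ansari}) is applied on that quarter and its boundary terms are evaluated.

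In the present paper we work with the difference $B-A$ of the two generating copulas instead. The quantity to be signed is a positive multiple of the expectation of $B-A$ under $C$. Since $B-A$ is odd about $1/2$ in each variable, it consists of four mirror images of one nonnegative function, with signs $+,-,-,+$. That such a function has nonnegative expectation is just what PMI means.

Neither ingredient is new. Passing to the expectation amounts to the classical symmetry of the concordance function (see \cite[Section 5.1]{nelsen} and \cite[Theorem 3.3]{fuchs}); the one-line computation we use appears for empirical copulas in \cite[Lemma 4.1]{FS} and \cite[Lemma 1]{FT}. The structure of invariant copulas is described in \cite{DF}, and the sign change of a centred copula under reflection is used, e.g., in \cite{KT}. Closest to our argument is the decomposition of ranks into signs and magnitudes by \citet{ARS}, designed for the exact region of Spearman's rho and Gini's gamma. For this particular pair, the equality in their formula (30) with $t=1$ is our identity \eqref{Eq.Main} in different coordinates.

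Section \ref{Sec.PMI} recalls the property PMI. Section \ref{Sec.Order} states the comparison result (Theorem \ref{Thm.Main}) and adds a converse (Theorem \ref{Thm.Converse}), which we have not seen elsewhere. The proofs are collected in Appendix \ref{Sec.App}.

\bigskip
We put $\I:=[0,1]$ and $Q:=(0,\frac12)^2$. The set of bivariate copulas is $\C$, the probability measure with distribution function $C\in\C$ is $\mu_C$, and $M$, $\Pi$, $W$ are the comonotonicity, independence and countermonotonicity copulas. If $(X,Y)$ has distribution function $C\in\C$, then $(Y,X)$, $(1-X,Y)$, $(X,1-Y)$ and $(1-X,1-Y)$ have the distribution functions
\begin{align*}
 \pi(C)(u,v)&=C(v,u), & \nu_1(C)(u,v)&=v-C(1-u,v),\\
 \nu_2(C)(u,v)&=u-C(u,1-v), & \nu(C)(u,v)&=u+v-1+C(1-u,1-v),
\end{align*}
respectively. A copula fixed by all of these maps is called \emph{invariant}.

\begin{exa}[Three invariant copulas]\label{Ex.Inv}~\\
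The copulas $\Pi$ and $M_\Gamma:=(M+W)/2$ are invariant. So is the copula $V$ whose mass is spread uniformly over the four segments joining the midpoints of adjacent sides of $\I^2$. On $[0,\frac12]^2$ we have
\[
 V(u,v)=\tfrac12\max\{u+v-\tfrac12,0\}\;\leq\;uv\;\leq\;\tfrac12\min\{u,v\}=M_\Gamma(u,v).
\]
\end{exa}

\section{The property PMI}\label{Sec.PMI}

For $C\in\C$, the function $E_C:=C-\nu_1(C)-\nu_2(C)+\nu(C)$ is the distribution function of the finite signed measure
\begin{equation}\label{Eq.Signed}
 \mu_{E_C}:=\mu_C-\mu_{\nu_1(C)}-\mu_{\nu_2(C)}+\mu_{\nu(C)}.
\end{equation}

\begin{definition}[PMI and NMI copulas; {\cite[Definition 1]{FT}}]~\\
We call $C\in\C$ \emph{positive measure inducing (PMI)} if $E_C$ induces a measure on $Q$, that is, if $\mu_{E_C}$ is nonnegative on the Borel subsets of $Q$. If $\mu_{E_C}$ is nonpositive on these sets, we call $C$ \emph{negative measure inducing (NMI)}.
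\end{definition}

\noindent
Gaussian, Frank and Farlie-Gumbel-Morgenstern copulas with positive parameter are examples of PMI copulas; see \cite[Section 2]{FT}.

\section{The ordering of the measures of concordance induced by invariant copulas}\label{Sec.Order}

This section recalls the coefficients and the order on their generators, and then turns to the comparison result and its converse. For $A,C\in\C$ write
\[
 [C,A]:=\int_{\I^2}C\dd\mu_A .
\]

\begin{definition}[Copula-induced measures of concordance; \cite{EMT}]~\\
For an invariant copula $A$ and $C\in\C$, set
\begin{equation}\label{Eq.Kappa}
 \kappa_A(C):=\alpha(A)\,\big([C,A]-\tfrac14\big),
 \qquad \alpha(A):=\big([M,A]-\tfrac14\big)^{-1}.
\end{equation}
\end{definition}

\noindent
The constant $\alpha(A)$ is well defined and positive. Indeed, $uv$ and $(1-u)v$ have equal $\mu_A$-integrals with sum $\frac12$, and $M>\Pi$ on $(0,1)^2$, so that $[M,A]>[\Pi,A]=\frac14$.

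\begin{exa}[Spearman's rho, Gini's gamma and $\kappa_V$]\label{Ex.MOC}~\\
Spearman's rho is $\rho=\kappa_\Pi$ and Gini's gamma is $\gamma=\kappa_{M_\Gamma}$. The normalizing constants are $\alpha(M_\Gamma)=8$, $\alpha(\Pi)=12$ and $\alpha(V)=16$.
\end{exa}

\begin{definition}[Order on the generators; {\cite[Definition 3]{FT}}]~\\
For invariant copulas, $A\preceq B$ means that $A\leq B$ on $[0,\frac12]^2$.
\end{definition}

\noindent
In \cite{FT} the same order is phrased as the pointwise order of the rescaled copulas $\vartheta^{-1}(A)(u,v)=4A(u/2,v/2)$.

Inequality \eqref{Eq.Ineq} below is the main theorem of \cite{FT}. Identity \eqref{Eq.Main} is reached there, for PMI copulas, at the end of the proof.

\begin{theorem}[Comparison theorem of Fuchs and Tschimpke]\label{Thm.Main}~\\
Let $A$ and $B$ be invariant copulas. Then every $C\in\C$ satisfies
\begin{equation}\label{Eq.Main}
 [C,B]-[C,A]=\int_Q(B-A)\dd\mu_{E_C}.
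\end{equation}
If $A\preceq B$ and $C$ is PMI, then
\begin{equation}\label{Eq.Ineq}
 \alpha(A)\,\kappa_B(C)\geq\alpha(B)\,\kappa_A(C).
\end{equation}
If $A\preceq B$ and $C$ is NMI, the inequality is reversed.
\end{theorem}

Example \ref{Ex.Inv} shows that $V\preceq\Pi\preceq M_\Gamma$. Inserting the constants of Example \ref{Ex.MOC} recovers \cite[Corollary 1]{FT}.

\begin{corollary}
Every PMI copula $C$ satisfies $6\,\gamma(C)\geq4\,\rho(C)\geq3\,\kappa_V(C)$.
\end{corollary}

The proof of Theorem \ref{Thm.Main} treats $B-A$ as a test function for $\mu_{E_C}$. Up to a positive factor, every smooth, symmetric, nonnegative function with compact support in $Q$ occurs in this way, which identifies the exact range of validity of \eqref{Eq.Ineq}.

\begin{theorem}[Characterization of the ordering]\label{Thm.Converse}~\\
For $C\in\C$ and $C^s:=(C+\pi(C))/2$, these two conditions are equivalent:
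\begin{enumerate}
 \item[(a)] $C^s$ is PMI.
 \item[(b)] Inequality \eqref{Eq.Ineq} holds for all invariant copulas $A\preceq B$.
\end{enumerate}
In particular, a symmetric copula is PMI if and only if it satisfies (b).
\end{theorem}

\begin{remark}
One cannot replace $C^s$ by $C$ in (a). Take a smooth $h\neq0$ with compact support in $Q$ and $h(v,u)=-h(u,v)$. For small $\varepsilon>0$, the function $C:=\Pi+\varepsilon h$ is a copula, and $C^s=\Pi$ is PMI. However, $\mu_{E_C}((0,u]\times(0,v])=\varepsilon h(u,v)$ for $(u,v)\in Q$, and $h$ takes negative values. Thus $C$ is not PMI.
\end{remark}

\begin{thebibliography}{9}

\bibitem[Ansari(2022)]{ansari}
Ansari, J. (2022).
\newblock On a version of a multivariate integration by parts formula for Lebesgue integrals.
\newblock Available at \url{https://arxiv.org/abs/2203.06772}.

\bibitem[Ansari et~al.(2026)]{ARS}
Ansari, J., M.~Rockel, and S.~Steinma{\ss}l (2026).
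\newblock The exact region determined by Spearman's rho and Gini's gamma.
\newblock Available at \url{https://arxiv.org/abs/2609.19890}.

\bibitem[Durante and Fuchs(2019)]{DF}
Durante, F. and S.~Fuchs (2019).
\newblock Reflection invariant copulas.
\newblock {\em Fuzzy Set. Syst.\/}~{\em 354}, 63--73.

\bibitem[Edwards et~al.(2004)]{EMT}
Edwards, H.~H., P.~Mikusi{\'n}ski, and M.~D. Taylor (2004).
\newblock Measures of concordance determined by $D_4$-invariant copulas.
\newblock {\em Int. J. Math. Math. Sci.\/}~{\em 2004\/}(70), 3867--3875.

\bibitem[Fuchs(2016)]{fuchs}
Fuchs, S. (2016).
\newblock A biconvex form for copulas.
\newblock {\em Depend. Model.\/}~{\em 4\/}(1), 63--75.

\bibitem[Fuchs and Schmidt(2017)]{FS}
Fuchs, S. and K.~D. Schmidt (2017).
\newblock Estimators for a class of bivariate measures of concordance for copulas.
\newblock Available at \url{https://arxiv.org/abs/1701.04582}.

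\bibitem[Fuchs and Tschimpke(2023)]{FT}
Fuchs, S. and M.~Tschimpke (2023).
\newblock A novel positive dependence property and its impact on a popular class of concordance measures.
\newblock Available at \url{https://arxiv.org/abs/2306.09676}. Numbering refers to this version.

\bibitem[Koike and Tsunekawa(2026)]{KT}
Koike, T. and H.~Tsunekawa (2026).
\newblock A characterization of measures of concordance of degree two.
\newblock Available at \url{https://arxiv.org/abs/2608.17669}.

\bibitem[Nelsen(2006)]{nelsen}
Nelsen, R.~B. (2006).
\newblock {\em An Introduction to Copulas\/} (2nd ed.).
\newblock Springer, New York.

\end{thebibliography}

\section{Appendix}\label{Sec.App}

\subsection{Proofs of Section \ref{Sec.Order}}

\begin{proof}[Proof of Theorem \ref{Thm.Main}]
Let $(X,Y)$ have distribution function $C$ and put $D:=B-A$. Since $C(u,v)=\PP(X\leq u,\,Y\leq v)$, Fubini's theorem gives
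\[
 [C,A]=\EE\big[\mu_A([X,1]\times[Y,1])\big]=\EE\big[1-X-Y+A(X,Y)\big],
\]
and likewise for $B$. Hence $[C,B]-[C,A]=\EE[D(X,Y)]$.

Subtracting $A=\nu_i(A)$ from $B=\nu_i(B)$, $i\in\{1,2\}$, gives
$D(1-u,v)=-D(u,v)=D(u,1-v)$. With $f:=D\,\mathbf{1}_Q$ we therefore have
\begin{equation}\label{Eq.Odd}
 D(u,v)=f(u,v)-f(1-u,v)-f(u,1-v)+f(1-u,1-v)
\end{equation}
whenever $u,v\notin\{0,\frac12,1\}$, because exactly one of the four arguments then lies in $Q$. As $X$ and $Y$ are uniform, \eqref{Eq.Odd} holds at $(X,Y)$ almost surely. Taking expectations and comparing with \eqref{Eq.Signed} term by term, we get $\EE[D(X,Y)]=\int_{\I^2} f\dd\mu_{E_C}$, which is \eqref{Eq.Main}.

By \eqref{Eq.Kappa}, it follows that
\begin{equation}\label{Eq.Gap}
 \alpha(A)\,\kappa_B(C)-\alpha(B)\,\kappa_A(C)=\alpha(A)\,\alpha(B)\int_Q(B-A)\dd\mu_{E_C}.
\end{equation}
The integrand is nonnegative if $A\preceq B$. The measure is nonnegative on $Q$ if $C$ is PMI, and nonpositive if $C$ is NMI.
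\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm.Converse}]
For a bounded Borel function $g$ on $\I^2$, put $g^s(u,v):=(g(u,v)+g(v,u))/2$. Since $E_{\pi(C)}(u,v)=E_C(v,u)$, we have $E_{C^s}=(E_C)^s$ and thus
\begin{equation}\label{Eq.Sym}
 \int_Q g\dd\mu_{E_{C^s}}=\int_Q g^s\dd\mu_{E_C}.
\end{equation}
If (a) holds, then \eqref{Eq.Sym} with $g=g^s=B-A$ shows that \eqref{Eq.Gap} is nonnegative for all invariant $A\preceq B$. This is (b).

Now assume (b). Let $g\geq0$ be smooth with compact support in $Q$, put $f:=g^s$, and define $D$ on $\I^2$ by \eqref{Eq.Odd}. Then $D$ is smooth, symmetric, odd about $\frac12$ in each variable, and zero on the boundary of $\I^2$. Choose $\varepsilon>0$ with $1+\varepsilon\,\partial_1\partial_2D\geq0$ on $\I^2$. The function $B:=\Pi+\varepsilon D$ has the boundary values of a copula and a nonnegative mixed derivative, so it is a copula. It is invariant by the symmetries of $D$, and $\Pi\preceq B$ because $D=g^s\geq0$ on $[0,\frac12]^2$. Applying (b) to this pair, we obtain from \eqref{Eq.Gap} and \eqref{Eq.Sym} that
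\[
 \int_Q g\dd\mu_{E_{C^s}}\geq0 .
\]
The indicator of a compact set $K\subseteq Q$ is a pointwise limit of such functions $g$ with $0\leq g\leq1$. Hence $\mu_{E_{C^s}}(K)\geq0$ by dominated convergence, and inner regularity extends this to all Borel subsets of $Q$. This is (a).
\end{proof}

\end{document}
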